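# Optimal Rates for Distributed Dual Optimisation without Sample Point Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed cutting plane methods steer all agents towards a common sample point. We ask what this agreement costs. Each of $N$ agents may sample its dual function once per round, at a point of its own, and broadcast the result. The number $s$ of coupling constraints is fixed, the local duals have uniformly bounded and Lipschitz gradients on a known box, and their average is strongly concave. We prove that the optimal worst-case error after $k=N^{o(1)}$ rounds is $N^{-(1+o(1))a_k}$, where $a_k$ solves an explicit recursion. The long-run contraction per round is $N^{-1/\omega+o(1)}$, with $\omega=s+2$ for $s\le2$, $\omega=2s$ for $2\le s\le4$, and $\omega=s+4$ for $s\ge4$. For fixed $k$, the worst-case error of an algorithm that is deterministic, or that uses common sample points, stays bounded away from zero as $N$ grows.**

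***Index Terms*—Dual Decomposition, Sample Point Consensus, Round Complexity, Randomised Algorithm**

## I. Introduction

Constraint-coupled optimisation arises whenever many agents share a few resources. In a dual method, an agent samples its dual function by solving its private problem at a trial multiplier. Since these solves can be expensive, the number of sampling rounds is a basic measure of performance.

Cutting plane schemes coordinate the agents by exchanging constraints [2] or by querying them from a central unit [3]. Zhong and Angeli [1] instead give every agent its own sample point, let it broadcast the resulting cut, and drive the points to consensus by dynamic average tracking. Their messages would also permit the agents to disagree on purpose. This raises a question: *if each agent's sample may be placed anywhere, what is the best possible progress per round?*

Earlier results do not answer it. Common sample points reduce the network to a single oracle, whose complexity is classical [4]. The round lower bounds in [5], [6] use high-dimensional instances. In parallel optimisation [7], all processors evaluate the same function, whereas each agent here can evaluate only its own summand. Variance reduction can save a factor $\log N$ in the total number of gradients of a well-conditioned sum [8], but its inner loop is sequential. Wager and Xu [9] randomise individual payments to estimate one gradient in a mean-field market.

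We determine the optimal error exponent for smooth duals with a strongly concave average, for every fixed $s$ and every horizon $k=N^{o(1)}$. To our knowledge, no matching bounds were known for this model. The first round gives the familiar exponent $1/(s+2)$ of nonparametric regression [10]. Later rounds exploit the fact that the same agents are sampled again, and the rate changes form at $s=2$ and $s=4$.

Our algorithm combines stored gradients, as in SAGA [11], with the multilevel estimator from parametric integration [12]. The lower bound uses a Gaussian prior, a standard device in information-based complexity [13]. Its new ingredient is a bound on how often an agent can place *two* samples near a maximiser that is still being located.

## II. Problem Setup and Preliminaries

The agents $i=1,\dots,N$ cooperate to solve

$$\min_{x_i\in\mathcal X_i}\ \sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i g_i(x_i)\le\mathbf 0\in\mathbb R^s. \tag{1}$$

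The local duals and their average are

$$q_i(\mu)=\min_{x_i\in\mathcal X_i}f_i(x_i)+\mu^Tg_i(x_i),\qquad \bar q=\frac1N\sum_iq_i .$$

*Assumption 1 (Primal Problem):* Each $f_i$ is strongly convex, each $g_i$ is convex, and each $\mathcal X_i$ is convex and compact. Slater's condition holds, and an optimal multiplier $\mu^*$ lies in $M=[0,1]^s$.

*Assumption 2 (Dual Regularity):* On $M$, each $\nabla q_i$ is $L$-Lipschitz and has norm at most $L$, and $\bar q$ is $1$-strongly concave.

The unit box and unit modulus are normalisations. If $f_i$ has modulus $m$ and $g_i$ is $G$-Lipschitz, then the local minimiser is $(G/m)$-Lipschitz in $\mu$. Hence $\nabla q_i$ is Lipschitz, and a dual error bound gives a primal one. Strong concavity is not assumed in [1].

Throughout, $s$ and $L\ge3\sqrt s$ are fixed. Positive constants $c,C$ depend only on them and may change between occurrences. The norm $\|\cdot\|$ is Euclidean.

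### A. Sampling Model

In round $t$, agent $i$ chooses $\mu_t^i\in M$ and obtains $q_i(\mu_t^i)$ and $g_t^i=\nabla q_i(\mu_t^i)$. The choice may depend on all agents' data from earlier rounds and on random numbers. After $k$ rounds the algorithm returns $\hat\mu$, and its error is $\|\hat\mu-\mu^*\|$.

Lower bounds in this model hold on every network. In the network of [1], each pair of agents is linked within any $T+1$ consecutive steps, so one round can be implemented in $T+1$ steps.

### B. The Exponents

Set $a_{-1}=a_0=0$ and define

$$A_t=\frac{1+sa_{t-1}+2a_{t-2}}{s+2},\qquad
B_t=\begin{cases}(1+a_{t-1}+a_{t-2})/2,&s=1,\\ a_{t-2}+1/s,&s\ge2,\end{cases}$$

$$a_1=A_1=\frac1{s+2},\qquad a_t=\max\{A_t,B_t\}\quad(t\ge2). \tag{2}$$

The lemmas of this paper are proved in Appendix I.

*Lemma 1:* For $t\ge1$ we have $\frac1{3s+6}\le a_t-a_{t-1}\le\frac13$. Moreover, $a_k=k/\omega+O(1)$, where

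$$\omega=s+\min\{\max\{s,2\},4\}.$$

## III. Sampling without Consensus

Let $n=N/\ln^5N$, and let $\delta_t$ be the power of two in $[n^{-a_t},2n^{-a_t})$. Fix a power of two $D\ge16\sqrt s(1+L)^2$ and put

$$h_t=\delta_t/D,\qquad J_t=\log_2(\delta_{t-1}/h_t).$$

The agents maintain nested cubes $K_t$ of side $\delta_t$. In round $t$, they subdivide $K_{t-1}$ dyadically. A cube of *depth* $j$ has side $\rho_j=2^{-j}\delta_{t-1}$. Cubes of depth $J_t$ have side $h_t$ and are called *cells*.

### A. Communication and Local Estimation

Each agent draws a label $j_t^i$. It equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,J_t\}$. The agent broadcasts $(\mu_t^i,g_t^i,j_t^i)$, which is $2s+1$ numbers, as in [1].

For every cell $Q$, the agents estimate the mean $m(Q)$ of $\nabla\bar q$ over $Q$. If $a_t=A_t$, they use

$$\hat g(Q)=\frac1N\sum_i g_{t-1}^i+\frac1{Np}\sum_{i:\,j_t^i=0,\ \mu_t^i\in Q}(g_t^i-g_{t-1}^i), \tag{3}$$

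where $p=\frac12(h_t/\delta_{t-1})^s$.

Otherwise, let $K_{t-1}=Q_0\supset Q_1\supset\dots\supset Q_{J_t}=Q$ be the ancestors of $Q$. Let $S_j$ be the set of agents with

$$j_{t-1}^i=0,\qquad j_t^i=j,\qquad \mu_{t-1}^i\in Q_{j-1},\qquad \mu_t^i\in Q_j .$$

With $p_j=(\rho_j/\delta_{t-2})^s/(4J_t)$, the estimate is

$$\hat g(Q)=\frac1N\sum_ig_t^i+\sum_{j=1}^{J_t}\frac1{Np_j}\sum_{i\in S_j}(g_t^i-g_{t-1}^i). \tag{4}$$

Estimator (3) uses many agents whose two samples are far apart. Estimator (4) uses the few whose previous sample happened to fall in $K_{t-1}$. These agents can sample again nearby, so their gradient differences have little noise.

### B. Distributed Algorithm

Let $\Pi$ be the projection onto $M$, and let $y_Q$ be the centre of $Q$. All agents break ties by a common rule.

**Algorithm 1** Distributed Algorithm with Random Sample Points

1. **Initialisation:** $K_0=M$, $g_0^i=\mathbf 0$, $j_0^i=1$.
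2. **Evolution:** for $t=1,\dots,k$, perform steps 3–7.
3. Draw $j_t^i$.
4. If $j_{t-1}^i=0$, $j_t^i\ge1$ and $\mu_{t-1}^i\in K_{t-1}$, draw $\mu_t^i$ uniformly from the cube of depth $j_t^i-1$ that contains $\mu_{t-1}^i$. Otherwise draw it uniformly from $K_{t-1}$.
5. Sample, broadcast, and compute $\hat g(Q)$ for every cell.
6. Let $y_t$ be a cell centre minimising $\|y_Q-\Pi(y_Q+\hat g(Q))\|$.
7. Choose a cube $K_t\subset K_{t-1}$ of side $\delta_t$ that is a union of cells and contains every point of $K_{t-1}$ within distance $\delta_t/4$ of $y_t$.
8. **Output** the centre of $K_k$.

### C. Technical Analysis

We use a concentration bound and a classical residual estimate [14].

*Lemma 2:* Let $Y_1,\dots,Y_N\in\mathbb R^s$ be independent, with $\|Y_i\|\le\beta$ and $\Pr(Y_i\ne0)\le p$, where $Np\ge\ln N$. With probability at least $1-N^{-2s-2}$,

$$\Big\|\frac1{Np}\sum_i(Y_i-\mathbb EY_i)\Big\|\le C\beta\sqrt{\frac{\ln N}{Np}}.$$

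*Lemma 3:* For $y\in M$, let $\mathrm{res}(y)=\|y-\Pi(y+\nabla\bar q(y))\|$. Then

$$\frac{\|y-\mu^*\|}{1+L}\le\mathrm{res}(y)\le(2+L)\|y-\mu^*\|.$$

*Theorem 4:* Let Assumptions 1–2 hold and let $N\ge N_0(s,L)$. For every $k\ge1$, with probability at least $1-k/N$, Algorithm 1 satisfies

$$\|\hat\mu-\mu^*\|\le\sqrt s\,(N/\ln^5N)^{-a_k}.$$

*Proof:* We first show that in each round, with probability at least $1-1/N$,

$$\|\hat g(Q)-m(Q)\|\le h_t\quad\text{for every cell }Q. \tag{5}$$

By Lemma 1, for large $N$ there are at most $N^s$ cells, and $J_t\le C\ln N$.

(i) Suppose $a_t=A_t$. Then

$$\delta_{t-1}^s\delta_{t-2}^2\le Cn\,\delta_t^{s+2}. \tag{6}$$

Condition on the first $t-1$ rounds. An agent enters the second sum of (3) with probability $p$, and its sample is then uniform on $Q$. Hence $\hat g(Q)$ has mean $m(Q)$.

We have $\|g_t^i-g_{t-1}^i\|\le C\delta_{t-2}$. For $t\ge2$ this holds because both samples lie in $K_{t-2}$, and for $t=1$ it is the gradient bound. By (6), $Np\ge cN/n$. Lemma 2 and (6) bound the error by

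$$C\delta_{t-2}\sqrt{\frac{\delta_{t-1}^s\ln N}{N\delta_t^s}}\le C\delta_t\sqrt{\frac{n\ln N}N}\le h_t .$$

A union bound over the cells gives (5).

(ii) Suppose $a_t=B_t>A_t$, so that $t\ge2$. Now $K_{t-1}$ depends on samples that (4) reuses. To remove this dependence, condition only on the first $t-2$ rounds. There remain at most $N^s$ possible values of $K_{t-1}$. Fix one, $K$, and consider round $t$ run with $K$ in place of $K_{t-1}$. The agents' data in rounds $t-1$ and $t$ are then independent across agents.

Each $\mu_t^i$ is uniform on $K$. Indeed, if $j_{t-1}^i=0$ and $\mu_{t-1}^i\in K$, then $\mu_{t-1}^i$ is uniform on $K$, and resampling within a dyadic subcube preserves this law. In all other cases the new sample is drawn uniformly.

Thus the first term of (4) has mean $m(K)$. Centre each summand and apply Lemma 2 with $p=1$. By Lemma 1, the error of this term is at most

$$C\delta_{t-1}\sqrt{\ln N/N}\le C\delta_t\sqrt{n\ln N/N}.$$

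An agent belongs to $S_j$ with probability $p_j$. Given this event, its two samples are uniform on $Q_{j-1}$ and on $Q_j$. The $j$th correction therefore has mean $m(Q_j)-m(Q_{j-1})$, and the means in (4) telescope to $m(Q)$.

By (2), $(\delta_{t-2}/\delta_t)^s\le Cn$, so $Np_j\ge\ln N$. Lemma 2 with $\beta=C\rho_j$ bounds the squared error of the $j$th correction by

$$C\,\frac{\ln^2N}N\,\rho_j^{2-s}\delta_{t-2}^s\le C\,\frac{n\ln^2N}N\,\delta_t^2 .$$

For $s\ge2$ this uses $\rho_j\ge h_t$. For $s=1$ it uses $\rho_j\le\delta_{t-1}$ and $\delta_{t-1}\delta_{t-2}\le Cn\delta_t^2$.

Summing over $j$, the total error is at most $C\delta_t\ln^2N\sqrt{n/N}\le h_t$. A union bound over all $K$ and all their subcubes, at most $2N^{2s}$ events, proves (5).

(iii) Suppose that $\mu^*\in K_{t-1}$ and (5) holds. At every cell centre, the estimated residual differs from $\mathrm{res}$ by at most $(1+L\sqrt s)h_t$. Compare $y_t$ with the centre of the cell containing $\mu^*$. Lemma 3 gives

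$$\|y_t-\mu^*\|\le(1+L)\big[(2+L)\sqrt s+2(1+L\sqrt s)\big]h_t\le\delta_t/4 .$$

Hence $\mu^*\in K_t$, and the theorem follows by induction. ■

## IV. Lower Bounds

Our hard functions are defined on $\mathbb R^s$. Each $-q_i$ is $1$-strongly convex with a $3$-Lipschitz gradient, $\|\nabla q_i\|\le L$ on $M$, and $\bar q$ attains its maximum in $M$.

Such functions arise from (1). Take $f_i$ to be the convex conjugate of $-q_i$, with $g_i(x)=-x$ and $\mathcal X_i=[-L,L]^s$. The resulting dual equals $q_i$ on $M$, and Assumptions 1–2 hold.

### A. Random Instances

Let $k=N^{o(1)}$ and put

$$\ell=k\ln N,\qquad\gamma=\ell^{-3},\qquad\Gamma=\ell^{3s+1}.$$

Let $\lambda$ be a power of two within a factor two of $\ell^3\Gamma^2$, so that $\lambda=N^{o(1)}$. In this section $n=N\lambda^2$, and $\delta_t$ is again the power of two in $[n^{-a_t},2n^{-a_t})$. Write $B(y,\rho)$ for the closed ball in the maximum norm.

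Fix a smooth $\chi$ that equals $1$ on $[-2,2]^s$ and is supported in $[-3,3]^s$. For each power of two $\rho\in[\delta_k,1]$ and each $z\in\rho\mathbb Z^s\cap M$, define the *atoms*

$$\rho^2\chi\Big(\frac{\mu-z}\rho\Big),\qquad\rho(\mu-z)_m\,\chi\Big(\frac{\mu-z}\rho\Big),\quad m=1,\dots,s.$$

Let $\phi_0,\dots,\phi_N$ each be $\gamma$ times a linear combination of all atoms, with all coefficients independent standard Gaussians. Set

$$q_i(\mu)=-\|\mu-\tfrac12\mathbf1\|^2+\phi_0(\mu)+\phi_i(\mu). \tag{7}$$

Let $R$ be the event that every coefficient has modulus at most $\ell$. There are at most $e^{C\ell}$ coefficients, so $\Pr(R^c)\le N^{-s}$ for large $N$.

Each atom has bounded gradient and Hessian, and each point lies in the support of at most $C\ell$ atoms. On $R$, the gradients and Hessians of the $\phi_i$ are therefore at most $C/\ell$. So (7) is an admissible instance, $\mu^*$ is interior to $M$, and

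$$\|y-\mu^*\|\le\|\nabla\bar q(y)\|\le3\|y-\mu^*\|. \tag{8}$$

### B. Technical Analysis

Fix the algorithm's random numbers, and extend it arbitrarily to data from inadmissible instances. Let $\mathcal F_t$ denote the data after round $t$. The points $\mu_t^i$ are $\mathcal F_{t-1}$-measurable.

Define the radii

$$r_t=\begin{cases}\delta_{t-1}/\lambda,&s=1\text{ and }t\ge2,\\ \delta_t,&\text{otherwise.}\end{cases}$$

For large $N$ and $t\ge1$, Lemma 1 gives $\delta_t\le r_t\le\delta_{t-1}/\lambda$.

Let $u_t^i(y)$ be the maximum-norm distance from $y$ to the nearest of agent $i$'s first $t$ samples, with $u_0^i=\infty$. For $t\ge1$ define

$$I_t(y)=\{i:u_t^i(y)\le4r_t\},\qquad w_t^i(y)=\max\{r_t,\min\{1,u_{t-1}^i(y)\}\},$$

$$W_t(y)=\delta_t^2\sum_{i\in I_t(y)}w_t^i(y)^{-2}.$$

The quantity $W_t(y)$ bounds the information collected about a small perturbation of $\phi_0$ at $y$. A sample near $y$ counts for more if the same agent has sampled nearby before.

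The *poorly observed* points form the sets $\mathcal G_0=M$ and

$$\mathcal G_t=\{y\in\mathcal G_{t-1}:\ |I_t(y)|\le N/\ell,\ W_t(y)\le1\}.$$

*Lemma 5:* For large $N$, conditionally on $\mathcal F_t$ and for every $y\in\mathcal G_t$, the vector $\nabla\bar q(y)$ is Gaussian with covariance at least $(c\gamma\delta_t)^2$ times the identity.

*Lemma 6:* Let $y$ be $\mathcal F_t$-measurable and let $\rho>0$. On the event that $B(y,\rho)$ meets $\mathcal G_t$,

$$\Pr\big(R,\ \mu^*\in B(y,\rho)\mid\mathcal F_t\big)\le C\gamma^{-s}\Big(\frac\rho{\delta_t}\Big)^s\Pr\big(R^c\text{ or }\mu^*\in B(y,C(\rho+\delta_t))\mid\mathcal F_t\big).$$

*Theorem 7:* Let $N\to\infty$ and $1\le k=N^{o(1)}$. There is a distribution on instances satisfying Assumptions 1–2 under which every randomised $k$-round algorithm has

$$\|\hat\mu-\mu^*\|\ge\lambda^{-1}(N\lambda^2)^{-a_k}=N^{-(1+o(1))a_k}$$

with probability $1-o(1)$, uniformly over algorithms.

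*Proof:* Let $H_t=R\cap\{\mu^*\in\mathcal G_t\}$, so that $H_0=R$. We show that $H_k$ is likely. Below, $I_t$, $W_t$ and $w_t^i$ are evaluated at $\mu^*$.

(i) *One nearby sample.* Let $E_t^i(\rho)$ be the event that $R$ holds and, for some $\tau\le t$, the ball $B(\mu_\tau^i,\rho)$ contains $\mu^*$ and meets $\mathcal G_{\tau-1}$. Apply Lemma 6 at each time $\tau-1$, bounding its last probability by one. This gives

$$\Pr(E_t^i(\rho))\le C\Gamma(\rho/\delta_{t-1})^s. \tag{9}$$

On $H_{t-1}$, the inclusion $i\in I_t$ implies $E_t^i(4r_t)$. Therefore

$$\mathbb E[\,|I_t|;H_{t-1}]\le C\Gamma N(r_t/\delta_{t-1})^s\le C\Gamma N/\lambda. \tag{10}$$

(ii) *Two nearby samples.* Let $t\ge2$, $r=r_t$ and $\rho\in[r,1]$. We claim that

$$\Pr(H_{t-1},\ i\in I_t,\ w_t^i\le\rho)\le C\Gamma^2\Big(\frac r{\delta_{t-1}}\Big)^s\min\Big\{1,\frac{\max\{\rho,\delta_{t-1}\}}{\delta_{t-2}}\Big\}^s. \tag{11}$$

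For $\rho\ge\delta_{t-2}$, this follows from (9). Otherwise $\rho<1$, and the event implies $u_{t-1}^i(\mu^*)\le\rho$.

If an earlier sample is within $4r$ of $\mu^*$, then $E_{t-1}^i(4r)$ holds. Its probability is at most $C\Gamma(r/\delta_{t-2})^s$, which is covered by (11).

In the remaining case, $\mu^*\in B(\mu_t^i,4r)$ and the following $\mathcal F_{t-1}$-measurable event occurs:

$$V=\{B(\mu_t^i,4r)\text{ meets }\mathcal G_{t-1},\quad u_{t-1}^i(\mu_t^i)\le\rho+4r\}.$$

By Lemma 6, this case has probability at most

$$C\Gamma(r/\delta_{t-1})^s\big[\Pr(R^c)+\Pr\big(R,\ V,\ \mu^*\in B(\mu_t^i,C\delta_{t-1})\big)\big].$$

On the last event, an earlier sample of agent $i$ lies within $C(\rho+\delta_{t-1})$ of both $\mu^*$ and a point of $\mathcal G_{t-1}$. The sets $\mathcal G_\tau$ decrease, so $E_{t-1}^i(C(\rho+\delta_{t-1}))$ holds. Applying (9) and $\Pr(R^c)\le(\delta_{t-1}/\delta_{t-2})^s$ proves (11).

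(iii) *Total information.* We have

$$(w_t^i)^{-2}\le4\sum_\rho\rho^{-2}\,\mathbf 1[w_t^i\le\rho],$$

where $\rho$ runs over the at most $C\ell$ powers of two in $[r,1]$.

Multiply the right side of (11) by $\rho^{-2}$. The result decreases on $[r,\delta_{t-1}]$, is monotone on $[\delta_{t-1},\delta_{t-2}]$, and decreases afterwards. Its maximum is thus at $\rho=r$ or at $\rho=\delta_{t-2}$. Hence

$$\mathbb E[W_t;H_{t-1}]\le C\ell\Gamma^2N\left[\frac{\delta_t^2r^{s-2}}{\delta_{t-2}^s}+\frac{\delta_t^2r^s}{\delta_{t-1}^s\delta_{t-2}^2}\right]. \tag{12}$$

For $s\ge2$ we have $r=\delta_t$. The first term in brackets is at most $C/n$ because $a_t\ge B_t$. The second is at most $C/n$ because $a_t\ge A_t$.

For $s=1$, the bracket is at most $2\lambda\delta_t^2/(\delta_{t-1}\delta_{t-2})\le C\lambda/n$.

For $t=1$ and any $s$, we have $W_1=\delta_1^2|I_1|$, and (10) gives $\mathbb E[W_1;H_0]\le C\Gamma N/n$.

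Since $n=N\lambda^2$, in every case

$$\mathbb E[W_t;H_{t-1}]\le C\ell\Gamma^2/\lambda. \tag{13}$$

(iv) *Conclusion.* By (10), (13) and Markov's inequality, $\Pr(H_{t-1}\setminus H_t)\le C\ell\Gamma^2/\lambda$. Summing over the $k\le\ell$ rounds gives $\Pr(H_k)\ge1-C/\ell$.

Lemma 6 at $y=\hat\mu$ now yields

$$\Pr\big(H_k,\ \|\hat\mu-\mu^*\|\le\delta_k/\lambda\big)\le C\Gamma\lambda^{-s}=o(1).$$

Average over the algorithm's random numbers and condition the prior on $R$. ■

Theorems 4 and 7 identify the optimal exponent. In particular, suppose that $\ln(1/\varepsilon)/\ln N\to\infty$ and $\ln(1/\varepsilon)=N^{o(1)}$. Then the optimal number of rounds needed to reach error $\varepsilon$ with probability $2/3$ is

$$(\omega+o(1))\,\frac{\ln(1/\varepsilon)}{\ln N}.$$

The gain from $N$ requires both disagreement and randomisation.

*Proposition 8:* For all $N,k\ge1$, the following hold over instances satisfying Assumptions 1–2.

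(i) A randomised algorithm with $\mu_t^1=\dots=\mu_t^N$ in every round has, on some instance, error at least $c_{s,k}>0$ with probability at least $1/2$. The constant does not depend on $N$.

(ii) A deterministic algorithm has error at least $60^{-k-1}$ on some instance.

*Proof:* (i) Fix $k$, and choose $N'$ so large that Theorem 7 holds for $N'$ agents with probability at least $1/2$. By sampling at common points, these agents can evaluate their average dual. They can therefore simulate the given algorithm on $N$ identical copies of that average. The bound of Theorem 7 for $N'$ applies.

(ii) We use a resisting oracle in the manner of [4]. Take

$$-q_i(\mu)=\varphi_i(\mu_1)+\sum_{m\ge2}(\mu_m-\tfrac12)^2,$$

initially with $\varphi_i(x)=(x-\frac12)^2$. Let $\psi$ be piecewise linear, with values $0,-\frac32,1,1,-\frac32,0$ at $0,\frac16,\frac13,\frac23,\frac56,1$, and zero outside $[0,1]$. It has integral zero and slopes of modulus at most $15$.

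We maintain an open interval $I$ of length $h$, initially $(0,1)$, with three properties:

- Every $\varphi_i''$ equals $2$ on $I$.
- The midpoint $z$ of $I$ minimises $\sum_i\varphi_i$.
- At most $N/2$ past samples have first coordinate in $I$.

Once the next $N$ sample points are announced, consider the open intervals of length $h/60$ centred at $z$ and $z\pm h/60$. One of them contains at most $N/2$ of the old and new samples. It becomes the next $I$.

At least $N/2$ agents have no old sample in the current $I$. Add $b\,\psi((x-\inf I)/h)$ to their derivatives $\varphi_i'$, choosing $|b|\le h/15$ so that the minimiser moves to the new midpoint. Then answer the samples.

Values and derivatives outside $I$ are unchanged, so earlier answers remain valid. Second derivatives stay in $[1,3]$ and remain equal to $2$ on the middle third of $I$, which contains the next interval.

After $k$ rounds, move the minimiser in the same way to whichever of $z\pm h/60$ is farther from the first coordinate of the output. ■

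## V. Numerical Example

The table evaluates (2) exactly. It reports optimal exponents, not simulations.

| $s$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $\omega$ |
|---|---|---|---|---|---|
| 1 | 1/3 | 2/3 | 1 | 4/3 | 3 |
| 2 | 1/4 | 1/2 | 3/4 | 1 | 4 |
| 3 | 1/5 | 1/3 | 8/15 | 2/3 | 6 |
| 4 | 1/6 | 5/18 | 5/12 | 29/54 | 8 |
| 5 | 1/7 | 12/49 | 123/343 | 1126/2401 | 9 |

With two coupling constraints, as in the example of [1], four rounds give error $N^{-1+o(1)}$ under Assumptions 1–2, and this exponent cannot be improved. After the first round, Algorithm 1 uses (4) for $s\le3$, uses (3) for $s\ge5$, and alternates between them for $s=4$.

## VI. Conclusion

For smooth duals with a strongly concave average and a fixed number of coupling constraints, we have found the optimal error exponent when each agent samples once per round. Random sample points turn the size of the network into faster convergence, a gain that sample point consensus forfeits. The results are asymptotic in $N$, and the threshold in Theorem 4 is very large. Practical tuning and the sharp dependence on $L$ remain open.

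## Appendix I: Proof of Preparatory Results

### A. Lemma 1

Put $d_t=a_t-a_{t-1}$. Substitution in (2) gives $d_t=1/3$ for $s=1$ and $d_t=1/4$ for $s=2$. For $s\ge3$ and $t\ge2$,

$$d_t=\max\Big\{\frac{1-2d_{t-1}}{s+2},\ \frac1s-d_{t-1}\Big\}.$$

Induction gives $1/(3s+6)\le d_t\le1/s$. The first branch attains the maximum exactly when $d_{t-1}\ge2/s^2$.

For $s=3$, the increments alternate between $1/5$ and $2/15$, with mean $1/6$.

For $s=4$, the deviation $e_t=d_t-1/8$ satisfies $e_t=\max\{-e_{t-1}/3,-e_{t-1}\}$. Its modulus shrinks by a factor $3$ every two steps.

For $s\ge5$, the first branch multiplies $d_t-1/(s+4)$ by $-2/(s+2)$. Its smallest iterate is $d_2=s/(s+2)^2\ge2/s^2$, so this branch always applies.

Summing the increments proves the lemma.

### B. Lemmas 2 and 3

For Lemma 2, each coordinate of $Y_i-\mathbb EY_i$ is bounded by $2\beta$ and has variance at most $p\beta^2$. Bernstein's inequality bounds the sum by $C\beta(\sqrt{Np\ln N}+\ln N)$ with the required probability. Now use $Np\ge\ln N$.

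The upper bound in Lemma 3 follows from $\mathrm{res}(\mu^*)=0$ and the nonexpansiveness of $\Pi$. For the lower bound, put

$$v=y-\Pi(y+\nabla\bar q(y)),\qquad e=y-\mu^*,\qquad\Delta=\nabla\bar q(\mu^*)-\nabla\bar q(y).$$

Adding the optimality conditions for the projection and for $\mu^*$ gives $(v-\Delta)^T(v-e)\le0$. Hence

$$\|e\|^2\le\Delta^Te\le v^T(e+\Delta)\le(1+L)\|v\|\|e\|.$$

### C. Lemma 5

All observations are linear in the Gaussian coefficient vector, up to known constants. By induction over rounds, its conditional law is Gaussian, with covariance the orthogonal projector onto the common null space of the observed functionals. Thus a linear functional $\Lambda$ has conditional variance at least $\Lambda(\zeta)^2/\|\zeta\|^2$ for every nonzero $\zeta$ in that null space.

Fix a unit vector $e$. It suffices to find a coefficient perturbation of norm at most $C/\gamma$ that preserves every observation and changes $e^T\nabla\bar q(y)$ by at least $\delta_t/2$.

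For each scale $\rho$, let $\chi_\rho$ be the cutoff of the atoms centred at a grid point nearest to $y$. It equals $1$ on $B(y,1.5\rho)$ and vanishes outside $B(y,3.5\rho)$. Suppose that $\alpha$ is affine, with $|\alpha(y)|\le C\delta_t\rho$ and $\|\nabla\alpha\|\le C\delta_t$. Adding $\alpha\chi_\rho$ to one of the $\phi_i$ is then a coefficient perturbation of norm at most

$$C\delta_t/(\gamma\rho). \tag{14}$$

Write $r=r_t$, and add to $\phi_0$ the function

$$b(\mu)=\delta_t\,e^T(\mu-y)\,\chi_r(\mu).$$

It satisfies $\nabla b(y)=\delta_te$, $|b|\le C\delta_tr$ and $\|\nabla b\|\le C\delta_t$. For $t=0$ there are no observations, and this perturbation suffices.

For $t\ge1$, agents outside $I_t(y)$ do not observe $b$. For each $i\in I_t(y)$, write $w=w_t^i(y)$ and add a correction $b_i$ to $\phi_i$, as follows.

- If $w\le16r$, take $b_i=-b$.
- If $w>16r$, all earlier samples of agent $i$ are at distance at least $w$ from $y$, and $\mu_t^i\in B(y,4r)$. Choose the power of two $\rho\in(w/8,w/4]$, which satisfies $\rho\ge4r$. Take $b_i=-\alpha\chi_\rho$, where $\alpha$ is the tangent affine function of $b$ at $\mu_t^i$. The cutoff equals $1$ near $\mu_t^i$ and near $y$, and it vanishes near all earlier samples.

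In both cases, $b+b_i$ has zero value and gradient at every sample of agent $i$. Moreover, $\|\nabla b_i(y)\|\le C\delta_t$, and by (14) the correction has coefficient norm at most $C\delta_t/(\gamma w)$.

The total squared norm is therefore at most

$$C\gamma^{-2}\big[(\delta_t/r)^2+W_t(y)\big]\le C\gamma^{-2}.$$

The change in $e^T\nabla\bar q(y)$ is at least $\delta_t(1-C|I_t(y)|/N)\ge\delta_t/2$.

### D. Lemma 6

Fix the data and choose $y'\in B(y,\rho)\cap\mathcal G_t$. By Lemma 5, $Z=\nabla\bar q(y')$ is conditionally Gaussian with covariance at least $\sigma^2$ times the identity, where $\sigma=c\gamma\delta_t$. Whatever its mean, its density $P$ satisfies

$$P(z+v)+P(z-v)\ge2e^{-1/2}P(z)\qquad\text{for }\|v\|\le\sigma .$$

Average over $\|v\|\le\sigma$ and integrate over $\|z\|\le a$. This gives

$$\Pr(\|Z\|\le a\mid\mathcal F_t)\le e^{1/2}(a/\sigma)^s\Pr(\|Z\|\le a+\sigma\mid\mathcal F_t).$$

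Take $a=6\sqrt s\,\rho$. On $R$, (8) shows that $\mu^*\in B(y,\rho)$ implies $\|Z\|\le a$. It also shows that $\|Z\|\le a+\sigma$ implies $\mu^*\in B(y,C(\rho+\delta_t))$. This proves the lemma.
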